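# Threshold Path Stressing: The Optimal Approximation Ratio for QoS Degradation

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Quality of Service Degradation (QoSD) problem, an integer budget is spent on raising edge weights until every critical pair is at distance at least $T$. Do et al. state the ratio $(1+h\ln n+\ln T+\ln(1/\bar\epsilon))/\mathsf a$ for their Predictive Path-Stressing algorithm. Here $h=\lceil T/w_{\min}\rceil$, $\bar\epsilon$ is a feasibility slack, and $\mathsf a$ is the probability that a predicted edge set contains an optimal solution. We determine the best possible ratio for every $h$. It is a number $\rho_{h-1}$ with $0.539(h-1)<\rho_{h-1}\le 0.549h$. Our deterministic polynomial-time algorithm, Threshold Path Stressing, returns an exactly feasible solution within a factor $(1+\epsilon)\rho_{h-1}$ of the optimum, for arbitrary non-decreasing weight functions. Conversely, for every fixed $h\ge3$, the ratio $\rho_{h-1}-\epsilon$ is Unique-Games-hard under randomized reductions, even if every weight function is $1+x$. On undirected networks the corresponding threshold is exactly $h-1$.

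## 1 Introduction

We ask how accurately one can compute the cheapest way to slow down all critical routes of a network. Let $G=(V,E)$ be a directed graph with $n$ nodes, $m$ edges and no loops. Each edge $e$ has a budget limit $b_e$ and a non-decreasing weight function $f_e:\{0,\dots,b_e\}\to\mathbb Q_{>0}$. The limits are given in binary, and the functions can be evaluated in polynomial time. For a set $\mathcal K$ of pairs of distinct nodes and a threshold $T$, the QoSD problem [2] is

$$
\begin{aligned}
\min\quad &\|\mathbf x\|_1\\
\text{subject to}\quad &\mathrm{SP}_G(s,t;\mathbf x)\ge T &&\forall (s,t)\in\mathcal K,\\
&x_e\in\{0,\dots,b_e\} &&\forall e\in E,
\end{aligned}
\tag{1}
$$

where $\mathrm{SP}_G(s,t;\mathbf x)$ is the distance from $s$ to $t$ under the weights $f_e(x_e)$. We write $\mathsf{OPT}$ for the optimum. We assume that $\mathbf b$ is feasible and $\mathbf 0$ is not, both of which are easy to test. Put

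$$
w_{\min}=\min_e f_e(0),\qquad h=\lceil T/w_{\min}\rceil,\qquad L=h-1 .
$$

A path of length less than $T$ has at most $L$ edges.

The optimum measures how well a delay-sensitive system, such as a road network or a blockchain, withstands added latency. The Hephaestus framework of Do et al. [1] trains a generative model on approximate solutions of (1), which it obtains from Predictive Path-Stressing (PPS). Theorem 1 of [1] states that PPS satisfies its path constraints up to a total slack $\bar\epsilon$, at expected cost at most

$$
\frac{1+h\ln n+\ln T+\ln(1/\bar\epsilon)}{\mathsf a}\cdot\mathsf{OPT}.
\tag{2}
$$

A general covering algorithm of Koufogiannakis and Young [3] already gives the ratio $h-1$. The question is therefore how far below $h-1$ one can go.

There are three difficulties. First, the functions $f_e$ are arbitrary, so rounding a fractional budget gives no control over the resulting weight. Second, to go below $h-1$ the edges of a path must be rounded in a coordinated way, and the best coordination has to be identified. Third, a QoSD instance cannot prescribe which paths must be lengthened. It prescribes only endpoints, and every short path between them becomes a constraint. This obstructs reductions from covering problems.

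Our algorithm, Threshold Path Stressing (TPS), gives each node a random label and rounds each edge at a threshold determined by the labels of its ends. We let $\rho_L$ be the best ratio of such a labeling rule (Definition 1), and then show that no efficient algorithm of any kind does better. Our contributions are as follows.

- **Algorithm.** TPS is deterministic, returns a feasible solution, and has ratio $(1+\epsilon)\rho_{h-1}$. For small $\epsilon$ this is at most $0.55h$ (Theorem 1).
- **Matching hardness.** For every fixed $h\ge3$, the ratio $\rho_{h-1}-\epsilon$ is Unique-Games-hard, already for linear weights (Theorem 2). Thus nonlinear weights do not worsen the optimal ratio.
- **Undirected networks.** Here the threshold is $h-1$, so the guarantee of [3] cannot be improved (Theorem 2).

## 2 Related Work

**Network Interdiction.** Nguyen and Thai [2] introduced QoSD and gave an $O(h\ln n+\ln T)$ guarantee. If one unit of budget raises an edge to weight $T$, QoSD becomes Length-Bounded Multicut. For that problem, Kuhnle, Crawford and Thai [4] ruled out the ratio $\lfloor T/6\rfloor-1-\epsilon$ for $T\ge16$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Baier et al. [5] studied the case of one pair. For that case Lee [6] proved Unique-Games-hardness $\Omega(h)$ in directed graphs and $\Omega(\sqrt h)$ in undirected graphs. Table 1 compares these bounds with ours.

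| | Directed | Undirected |
|---|---|---|
| Ratio stated in [1, 2] | $O(h\ln n+\ln T)$; see (2) | |
| Ratio implied by [3] | $h-1$ | $h-1$ |
| Earlier hardness [6] | $\Omega(h)$ | $\Omega(\sqrt h)$ |
| **Ratio, this paper** | $(1+\epsilon)\rho_{h-1}\le0.55h$ | $(1+\epsilon)(h-1)$ |
| **Hardness, this paper** | $\rho_{h-1}-\epsilon$ | $h-1-\epsilon$ |

*Table 1: Bounds for QoSD with an arbitrary set of pairs.*

**Rounding Methods.** The closest algorithmic work is by Kalantarzadeh, Klein and Reis [7]. They delete edges of an acyclic digraph so as to destroy all paths with $L$ edges, and obtain the ratio $0.549(L+1)$ from independent node labels in $[0,1]$. They also show that independent labels cannot go below $0.539(L+1)$ in their analysis, and remark that this extends to $0.542(L+1)$. Rounding by node labels is their idea, and both of our numerical constants come from their paper. We extend the rounding to arbitrary weight functions, enlarge the class of labeling rules, and prove that the enlarged class is optimal for QoSD among all efficient algorithms. Our outer loop combines the multiplicative updates of Garg and Könemann [8] with the round-or-cut idea of Carr et al. [9].

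**Hardness Methods.** Kumar, Manokaran, Tulsiani and Vishnoi [10] convert integrality gaps of covering problems into Unique-Games-hardness. Lemma 3 is their reduction, which we reprove in the form we need. As Lee [6] points out, it does not apply directly to length-bounded cuts, because its constraints need not be the set of all short paths between given nodes. We overcome this with a sparse random lift. Such lifts go back to Erdős's graphs of large girth and chromatic number, and they appear in reductions of Feder and Vardi [11] and of Guruswami and Lee [12]. A proof of Khot's Unique Games Conjecture (UGC) [13] has appeared in a recent preprint [14]. We keep the UGC as a stated hypothesis so that its use is visible.

## 3 Threshold Path Stressing

TPS has three parts. **Label** gives the edges thresholds that sum to at most one along every short path. **Round** uses them to turn a fractional allocation into an integer one. **Reweight** updates the fractional allocation whenever the integer one leaves a pair too close.

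### 3.1 Label: Threshold Schemes

**Definition 1.** An *$L$-rule* consists of a finite label set $A$, a distribution $\mu$ on $A$, and a function $\theta:A\times A\to(0,\infty)$ such that

$$
\sum_{i=1}^L\theta(a_{i-1},a_i)\le1\qquad\text{for all }a_0,\dots,a_L\in A .
\tag{3}
$$

An *$L$-scheme* is a probability distribution on finitely many $L$-rules. Its *ratio* is

$$
\sup_{t>0}\frac{\Pr[\theta(a,b)\le t]}{t},
$$

where one first draws a rule and then draws $a,b$ independently from its $\mu$. Let $\rho_L$ be the infimum of the ratios of all $L$-schemes.

The constant rule $\theta\equiv1/L$ has ratio $L$. Better schemes arise when the terms of (3) telescope.

**Proposition 1** (Size of $\rho_L$). *There is a constant $\alpha^\star\in(0.539,\,0.549]$ such that the following hold for all $L\ge1$.*

1. $(L+1)/2\le\rho_L\le L$.
2. $\alpha^\star L\le\rho_L\le\alpha^\star(L+1)$.
3. *For fixed $\epsilon>0$, a rational $L$-scheme of ratio at most $(1+\epsilon)^2\rho_L$ can be computed from $L$ in polynomial time. Its numbers of rules and labels are bounded in terms of $\epsilon$ alone.*

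(Proof in Appendix **B.1**)

### 3.2 Round: From Fractional to Integer Budgets

Fix a rational $\epsilon\in(0,1]$. We restrict the positive budgets to a geometric grid:

$$
J_e=\{\min(b_e,\lfloor(1+\epsilon)^i\rfloor):i\ge0\}\setminus\{0\},\qquad I=\{(e,j):e\in E,\ j\in J_e\}.
$$

Then $|I|=O(\epsilon^{-1}m\log(2\max_e b_e))$. A *fractional allocation* is a vector $\mathbf z\in\mathbb Q_{\ge0}^I$, and its *cost* is $\sum_{(e,j)}j\,z_{e,j}$. For integers $u\ge1$, define the tail $Y_e(u)=\sum_{j\in J_e,\,j\ge u}z_{e,j}$.

Draw a rule from a scheme, and draw an independent label $a_v\sim\mu$ for every node $v$. For an edge $e=(v,v')$, put $\theta_e=\theta(a_v,a_{v'})$ and

$$
x_e=\max\bigl(\{0\}\cup\{j\in J_e:Y_e(j)\ge\theta_e\}\bigr).
\tag{4}
$$

This step never evaluates $f_e$, which is why the shape of the weight functions does not matter.

**Lemma 1** (Rounding). *Given $\mathbf z$ of cost $B$ and a rational $L$-scheme of ratio $r$, one can deterministically choose a rule and labels so that (4) satisfies $\|\mathbf x\|_1\le rB$ and*

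$$
\sum_{e\in p}Y_e(x_e+1)<1\qquad\text{for every path $p$ with at most $L$ edges.}
\tag{5}
$$

(Proof in Appendix **B.2**)

### 3.3 Reweight: Reaching Feasibility

Suppose a path $p$ joins a critical pair and is shorter than $T$ under $\mathbf x$. By monotonicity, every feasible solution exceeds $x_e$ on some edge $e\in p$. This is a covering constraint on the items $(e,j)$ with $e\in p$ and $j>x_e$, and (5) says that $\mathbf z$ violates it. TPS moves fractional mass toward these items and rounds again. Appendix **A** gives the pseudocode.

**Theorem 1** (TPS Ratio). *For every fixed $\epsilon>0$, there is a deterministic polynomial-time algorithm for QoSD with arbitrary non-decreasing weight functions that returns a feasible $\mathbf x$ with*

$$
\|\mathbf x\|_1\le(1+\epsilon)\,\rho_{h-1}\,\mathsf{OPT}.
$$

*The value of $h$ may grow with the input. In particular, the ratio $0.55h$ is achievable. On undirected graphs the ratio is $(1+\epsilon)(h-1)$.* (Proof in Appendix **B.3**)

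The analysis allows any violated simple path in each round. A learned estimator such as that of [1] may therefore propose paths, with each proposal checked by adding up its true weights. Dijkstra's algorithm is needed only when no proposal passes this check. The guarantee does not depend on the quality of the estimator.

## 4 Optimality

**Theorem 2** (Matching Hardness). *Assume the UGC and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix $h\ge3$ and $\epsilon>0$. No randomized polynomial-time algorithm approximates QoSD within $\rho_{h-1}-\epsilon$ on directed graphs, or within $h-1-\epsilon$ on undirected graphs. This holds on simple graphs with $T=h$ in which all edges have the same weight function $f$, for any fixed non-decreasing $f$ with $f(0)=1$ and $f(1)\ge2$.*

The theorem covers linear, convex and concave weights, as well as Length-Bounded Multicut.

The proof passes through a problem in which the constraints can be prescribed. A *trail* is a walk with distinct edges. An *$L$-system* $\mathcal H=(H,\mathcal F)$ consists of a loopless multigraph $H$, directed or undirected, and a nonempty family $\mathcal F$ of trails with exactly $L$ edges each. A *hitting set* is a set of edges that meets every trail of $\mathcal F$. Let $\tau(\mathcal H)$ be the minimum size of a hitting set, and let

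$$
\tau^*(\mathcal H)=\min\Bigl\{\sum_e y_e:\ \mathbf y\ge0,\ \ \sum_{e\in p}y_e\ge1\ \ \forall p\in\mathcal F\Bigr\}.
$$

### 4.1 Schemes Attain the Integrality Gap

A scheme labels the nodes without looking at the instance. In the worst case this loses nothing.

**Lemma 2** (Exact Gap). *The supremum of $\tau(\mathcal H)/\tau^*(\mathcal H)$ over directed $L$-systems equals $\rho_L$. Moreover, $\rho_2=3/2$.* (Proof in Appendix **B.4**)

### 4.2 From Gaps to Hard Systems

A Unique Games instance has vertex sets $U,W$, an alphabet $[D]$, and a multiset of constraints $(u,w,\pi)$, where $u\in U$, $w\in W$ and $\pi$ is a permutation of $[D]$. An assignment $\chi$ satisfies such a constraint if $\chi(w)=\pi(\chi(u))$. We require all vertices of $W$ to have the same degree. The problem $\mathrm{UG}(\zeta,D)$ is to distinguish two cases.

- **Yes:** some assignment satisfies all constraints incident to a set $W'\subseteq W$ with $|W'|\ge(1-\zeta)|W|$.
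- **No:** every assignment satisfies at most a $\zeta$ fraction of the constraints.

Khot and Regev [15] showed that, under the UGC, for every $\zeta>0$ there is a $D$ for which $\mathrm{UG}(\zeta,D)$ is NP-hard.

**Lemma 3** (Gap to Hardness, after [10]). *Fix $L\ge2$, an $L$-system $\mathcal H_0$ with $M_0$ edges, and $\delta\in(0,1/2)$. There is $\zeta>0$ such that, for every fixed $D$, a polynomial-time reduction maps an instance of $\mathrm{UG}(\zeta,D)$ to a number $Z$ and an $L$-system $\mathcal H$, directed exactly when $\mathcal H_0$ is, with*

$$
\text{Yes: }\ \tau(\mathcal H)\le Z\bigl(\tau^*(\mathcal H_0)+2M_0\delta\bigr),\qquad
\text{No: }\ \tau(\mathcal H)\ge(1-2\delta)Z\,\tau(\mathcal H_0).
$$

(Proof in Appendix **B.5**)

### 4.3 From Systems to QoSD

In a graph of girth greater than $2L$, a path with at most $L$ edges is determined by its ends. Every system can be moved to such a graph while its optimum is almost preserved, up to scaling.

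**Lemma 4** (Sparse Lift). *Fix $L\ge2$, a rational $\delta\in(0,1/2)$, and $f$ as in Theorem 2. A randomized polynomial-time algorithm maps an $L$-system $\mathcal H$ to a number $Z'$ and a QoSD instance with $T=L+1$ and all weight functions equal to $f$. The graph is simple, and it is directed exactly when $\mathcal H$ is. With probability at least $4/5$,*

$$
(1-2\delta)Z'\tau(\mathcal H)\le\mathsf{OPT}\le Z'\tau(\mathcal H).
$$

(Proof in Appendix **B.6**)

Appendix **B.7** combines the three lemmas to prove Theorem 2.

## 5 Conclusion

For each fixed $h\ge3$, under the hypotheses of Theorem 2, the approximation threshold of QoSD is $\rho_{h-1}$ on directed networks and $h-1$ on undirected ones. The directed threshold is $3/2$ for $h=3$, and it is always within $0.55$ of $\alpha^\star h$. It is approached by an algorithm that uses only node labels, multiplicative updates and shortest paths. The dependence of (2) on $n$, $\ln T$, $\bar\epsilon$ and $\mathsf a$ disappears.

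## 6 Discussion

**Limitations.** We have no closed form for $\alpha^\star$, or for $\rho_L$ when $L\ge3$. The constant $0.549$, and hence $0.55$, relies on a computer-verified inequality from [7]. Without it our proof gives $2-\sqrt2<0.586$ in place of $0.549$. The match between Theorems 1 and 2 does not depend on either constant. Theorem 2 concerns fixed $h$ and an unbounded number of pairs. It does not exclude better ratios for few pairs, or when $h$ is large relative to $n$. We have not evaluated TPS experimentally.

---

## A DETAILS OF TPS

**Algorithm 1: Threshold Path Stressing**

**Input:** a QoSD instance, a rational $\epsilon\in(0,1]$, and a rational $L$-scheme.
**Output:** a feasible budget vector.

For $B=1,\ 1+\epsilon,\ (1+\epsilon)^2,\dots$, set $\omega_{e,j}=1$ for all $(e,j)\in I$, and run the following round $\lfloor4\epsilon^{-2}|I|\ln|I|\rfloor+1$ times.

1. Let $\Phi=\sum_{(e,j)\in I}\omega_{e,j}$ and $z_{e,j}=B\,\omega_{e,j}/(j\Phi)$. The cost of $\mathbf z$ is $B$.
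2. Round $\mathbf z$ to $\mathbf x$ by Lemma 1.
3. If $\mathrm{SP}_G(s,t;\mathbf x)\ge T$ for all $(s,t)\in\mathcal K$, **return** $\mathbf x$.
4. Take a simple path $p$ joining a critical pair with $\sum_{e\in p}f_e(x_e)<T$.
5. Let $C=\{(e,j)\in I:e\in p,\ j>x_e\}$ and $g=\min\{j:(e,j)\in C\}$.
6. For each $(e,j)\in C$, multiply $\omega_{e,j}$ by $1+\epsilon g/j$.

The set $C$ is nonempty, because $\mathbf b$ is feasible and every positive $b_e$ lies in $J_e$. With the scheme of Proposition 1(3), a round takes $O_\epsilon(n+m+|I|)$ arithmetic operations and at most $|\mathcal K|$ runs of Dijkstra's algorithm. On undirected graphs we use the constant rule $\theta\equiv1/L$, for which the direction of an edge is irrelevant.

## B THEOREMS AND PROOFS

### B.1 Size of $\rho_L$ (Proposition 1)

*Proof of part 1.* The constant rule gives $\rho_L\le L$.

For the lower bound, take any rule and form the digraph on $A$ whose arcs are the pairs with $\theta(a,b)>1/L$. By (3), it has no walk of $L$ steps. Let the *class* of a label be the largest number of steps of a walk ending there. There are at most $L$ classes, and every arc strictly increases the class.

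Two independent labels have the same class with probability at least $1/L$. By symmetry, their classes increase with probability at most $(1-1/L)/2$. Hence $\Pr[\theta\le1/L]\ge(L+1)/(2L)$ for every rule, and every scheme has ratio at least $(L+1)/2$.

*Proof of part 2.* Call $(\phi,\phi')$ a *mixed pair* if it is obtained by choosing one of finitely many distributions on $[0,1]$ at random and taking two independent samples from it. Let $\alpha^\star$ be the infimum of those $\alpha$ for which some mixed pair satisfies

$$
\Pr[1+\phi'-\phi\le t]\le\alpha t\qquad\text{for all }t>0 .
\tag{6}
$$

**From a mixed pair to a scheme.** Fix an integer $q\ge1$. Use the labels $a=\lfloor q\phi\rfloor/q$ and $b=\lfloor q\phi'\rfloor/q$, and put

$$
\theta(a,b)=\frac{1+1/q+b-a}{(1+1/q)(L+1)} .
\tag{7}
$$

The numerator is positive. Along any label sequence the numerators sum to at most $L(1+1/q)+1$, so (3) holds. The numerator is also at least $1+\phi'-\phi$, so the ratio is at most $(1+1/q)\alpha(L+1)$. Thus $\rho_L\le\alpha^\star(L+1)$.

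**From a scheme to a mixed pair.** Take a scheme of ratio $r$ and one of its rules. Repeat a closed walk of $c$ steps on $A$ exactly $L$ times, and apply (3) to $c$ consecutive blocks. This shows that the closed walk has $\theta$-sum at most $c/L$. So the arc weights $L\theta(a,b)-1$ have no positive cycle.

Let $\varphi(b)$ be the maximum weight of a walk ending at $b$. Then

$$
1+\varphi(b)-\varphi(a)\ge L\theta(a,b)>0\qquad\text{for all }a,b\in A .
$$

Any two values of $\varphi$ differ by less than one, so we may translate $\varphi$ into $[0,1]$. Doing this for each rule gives a mixed pair $(\varphi(a),\varphi(b))$ that satisfies (6) with $\alpha=r/L$. Thus $\alpha^\star L\le\rho_L$.

**Upper bound on $\alpha^\star$.** For independent uniform samples, the left side of (6) is $t^2/2$ on $[0,1]$ and $1-(2-t)^2/2$ on $[1,2]$. This gives $\alpha=2-\sqrt2$, as in [7]. Claim 1 of [7] states that independent samples with density $\frac23+\frac{23}3(1-2x)^{22}$ satisfy (6) with $\alpha=0.549$ for $t\le2$. The range $t>2$ is trivial.

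**Lower bound on $\alpha^\star$.** The argument of [7, Claim 2] extends to mixed pairs, as follows. Suppose (6) holds. Let $\psi=\phi'-\phi$ and $F(t)=\Pr[\psi>t]$. Since $\psi$ is symmetric, (6) gives

$$
1-\alpha(1+t)\le F(t)\le\alpha(1-t)\qquad(0\le t<1),
$$

that is, $|F(t)-(\frac12-\alpha t)|\le\alpha-\frac12$.

Let $s\in(\pi,2\pi)$. Conditioned on the chosen distribution, $\mathbb E\cos(s\psi)=|\mathbb Ee^{is\phi}|^2\ge0$. Also $\mathbb E\cos(s\psi)=1-2s\int_0^1F(t)\sin(st)\,dt$. Therefore

$$
\begin{aligned}
\frac12&\ge s\int_0^1\Bigl(\frac12-\alpha t\Bigr)\sin(st)\,dt-\Bigl(\alpha-\frac12\Bigr)s\int_0^1|\sin(st)|\,dt\\
&=\frac{1-\cos s}2+\alpha\Bigl(\cos s-\frac{\sin s}s\Bigr)-\Bigl(\alpha-\frac12\Bigr)(3+\cos s)\\
&=2-\alpha\Bigl(3+\frac{\sin s}s\Bigr).
\end{aligned}
$$

At $s=4.5$ we have $(\sin s)/s<-0.2172$, so $\alpha^\star\ge1.5/2.7828>0.539$.

*Proof of part 3.* The thresholds of a scheme take finitely many positive values. Rounding them slightly down and perturbing the probabilities therefore makes the scheme rational, with an arbitrarily small increase in ratio. For each $L<1/\epsilon$, store a rational scheme of ratio at most $(1+\epsilon)\rho_L$.

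For $L\ge1/\epsilon$, use (7). Its numerator does not depend on $L$. So one choice of $q$ and of rational label probabilities gives, for all these $L$, a ratio of at most

$$
(1+\epsilon)\alpha^\star(L+1)\le(1+\epsilon)^2\alpha^\star L\le(1+\epsilon)^2\rho_L .\qquad\square
$$

### B.2 Rounding (Lemma 1)

*Proof.* For every integer $u\ge1$,

$$
x_e\ge u\iff Y_e(u)\ge\theta_e .
\tag{8}
$$

The forward implication holds because $Y_e$ is non-increasing. Conversely, if $Y_e(u)\ge\theta_e>0$, then $J_e$ has a smallest element $j\ge u$, and $Y_e(j)=Y_e(u)$.

By (8), $Y_e(x_e+1)<\theta_e$. The thresholds along a path with at most $L$ edges sum to at most one: extend its label sequence to $L$ steps, and use (3) and $\theta>0$. So (5) holds for every choice of rule and labels.

The two ends of an edge receive independent labels, so (8) also gives

$$
\mathbb E\|\mathbf x\|_1=\sum_e\sum_{u\ge1}\Pr[\theta_e\le Y_e(u)]\le r\sum_e\sum_{u\ge1}Y_e(u)=r\sum_{(e,j)}j\,z_{e,j}=rB .
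$$

For a fixed rule, $x_e$ depends on only two labels, so all conditional expectations of $\|\mathbf x\|_1$ can be computed directly. Choose a rule of minimum expectation. Then fix the labels one at a time without increasing the conditional expectation. $\square$

### B.3 TPS Ratio (Theorem 1)

*Proof.* Let $r$ be the ratio of the scheme. By step 3 and Lemma 1, a vector returned during the guess $B$ is feasible and has norm at most $rB$. We bound the last guess.

Round each positive coordinate of an optimal solution up to the grid $J_e$. If $1\le x\le b_e$ is an integer and $i$ is least with $(1+\epsilon)^i\ge x$, then

$$
x\le\min(b_e,\lfloor(1+\epsilon)^i\rfloor)\le(1+\epsilon)x .
$$

We thus obtain a feasible grid vector $\mathbf x^\circ$ with $1\le\|\mathbf x^\circ\|_1\le(1+\epsilon)\mathsf{OPT}$.

Consider a guess $B\ge(1+\epsilon)^2\|\mathbf x^\circ\|_1$, and suppose that $t$ rounds pass without a return. Let $C_i,g_i$ be the values of $C,g$ in round $i$, and put

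$$
\Gamma=\sum_{i\le t}g_i,\qquad \ell_{e,j}=\sum_{i\le t:\,(e,j)\in C_i}\frac{g_i}j,\qquad \ell=\max_{(e,j)\in I}\ell_{e,j}.
$$

We use four estimates.

- In each round some $\ell_{e,j}$ increases by one. Hence $t\le|I|\,\ell$.
- The path of round $i$ has length at least $T$ under $\mathbf x^\circ$. By monotonicity, $C_i$ contains an item $(e,x_e^\circ)$. Hence $\Gamma\le\sum_{e:\,x_e^\circ>0}x_e^\circ\,\ell_{e,x_e^\circ}\le\ell\,\|\mathbf x^\circ\|_1$.
- That path has at most $L$ edges, so (5) gives $\sum_{C_i}z_{e,j}<1$. Step 6 increases $\Phi$ by $(\epsilon g_i\Phi/B)\sum_{C_i}z_{e,j}<\epsilon g_i\Phi/B$. Hence $\Phi\le|I|e^{\epsilon\Gamma/B}$ after $t$ rounds.
- Since $1+\epsilon u\ge(1+\epsilon)^u$ for $u\in[0,1]$, we have $\Phi\ge(1+\epsilon)^\ell$ after $t$ rounds.

The last three estimates give

$$
\frac{\epsilon\ell}{1+\epsilon}\le\ell\ln(1+\epsilon)\le\ln|I|+\frac{\epsilon\ell}{(1+\epsilon)^2}.
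$$

Thus $\ell\le4\epsilon^{-2}\ln|I|$, and the first estimate gives $t\le4\epsilon^{-2}|I|\ln|I|$. So the algorithm returns during this guess.

The last guess is therefore at most $(1+\epsilon)^3\|\mathbf x^\circ\|_1\le(1+\epsilon)^4\mathsf{OPT}$. There are $O(\epsilon^{-3}|I|\log(2|I|)\log(2\,\mathsf{OPT}))$ rounds in total. Each weight is a product of polynomially many rationals of polynomial size, so the running time is polynomial.

Proposition 1(3) gives the ratio $(1+\epsilon)^6\rho_L$ on directed graphs. The constant rule gives $(1+\epsilon)^4L$ on undirected graphs. Rescaling $\epsilon$ proves both bounds. Finally, $\rho_{h-1}\le0.549h$ and $1.001\cdot0.549<0.55$. $\square$

**Remark 1.** The proof uses only that violated simple paths have at most $L$ edges. Any other such bound, for example $n-1$, may replace $h-1$.

### B.4 Exact Gap (Lemma 2)

*Proof.* Let $\gamma\ge1$ be the supremum in the lemma.

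Take a directed system, a fractional solution $\mathbf y$, and a scheme of ratio $r$. Label the vertices as in Section 3.2, and select the edges with $y_e\ge\theta_e$. A missed trail would satisfy $\sum y_e<\sum\theta_e\le1$, which is impossible. The expected number of selected edges is at most $r\sum_ey_e$. Hence $\gamma\le\rho_L$. For the converse we construct a scheme from the gap bound.

**Step 1: a random hitting set.** Fix integers $R\ge1$ and $N>L(L+2)$. On the vertex set $[N]$, create an edge $(a,b,j)$ from $a$ to $b$ for all $a\ne b$ and $j\in\{0,\dots,R\}$. Let $\mathcal F$ consist of the simple paths with $L$ edges whose indices $j$ sum to at least $R$. Then $y_{(a,b,j)}=j/R$ is a fractional solution.

Let $\mathbf c$ be a vector of positive integer edge costs. Replace each edge $e$ by $c_e$ parallel copies, and each path by all its copies. A set hits the new system exactly when it contains all copies of some edge of each original path. Giving each copy of $e$ the value $y_e$ is a fractional solution of the new system. By the definition of $\gamma$, the original system has a hitting set of cost at most $\gamma\,\mathbf c\cdot\mathbf y$.

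By scaling and continuity, this holds for all real $\mathbf c\ge0$. The separating hyperplane theorem now shows, as in [16], that $\gamma\mathbf y$ dominates a convex combination of hitting sets. So there is a random hitting set $X$ with

$$
\Pr[(a,b,j)\in X]\le\gamma j/R .
$$

In particular, $X$ never contains an edge of index $0$. For $a\ne b$, define $\kappa(a,b)=\max\{j:(a,b,j)\notin X\}\ge0$. Since $X$ is a hitting set,

$$
\sum_{i=1}^L\kappa(a_{i-1},a_i)\le R-1\qquad\text{for all distinct }a_0,\dots,a_L .
\tag{9}
$$

Moreover,

$$
\Pr[\kappa(a,b)<j]\le\gamma j/R\qquad\text{for all integers }j\ge1,
\tag{10}
$$

where the case $j>R$ follows from $\gamma\ge1$.

**Step 2: allowing repeated labels.** Condition (3) concerns all sequences, while (9) concerns only those without repetition. Fix $X$. Put $\lambda_0\equiv0$. For $1\le i\le L$, let $\lambda_i(b)$ be the $(L+1)$-th largest, counted with multiplicity, of the numbers

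$$
\lambda_{i-1}(a)+\kappa(a,b),\qquad a\ne b .
$$

We claim that $\lambda_L(b)\le R-1$ for all $b$. Start with $a_L=b$. Given $a_i,\dots,a_L$ with $i\ge1$, at least $L+1$ vertices $a$ satisfy $\kappa(a,a_i)\ge\lambda_i(a_i)-\lambda_{i-1}(a)$. One of them is still unused, and we take it as $a_{i-1}$. Summing these inequalities and applying (9) proves the claim.

For each $i\in\{0,\dots,L-1\}$, mark $L+2$ vertices of $[N]$ with the largest values of $\lambda_i$. Let $A$ be the set of unmarked vertices, so $|A|\ge N-L(L+2)$. For $a,b\in A$, possibly equal, put

$$
\kappa'(a,b)=\min_{1\le i\le L}\bigl(\lambda_i(b)-\lambda_{i-1}(a)\bigr).
$$

This integer-valued function has three properties.

- **(a)** $\kappa'\ge0$. Indeed, at least $L+1$ vertices $a'\ne b$ were marked for $i-1$. Each has $\lambda_{i-1}(a')+\kappa(a',b)\ge\lambda_{i-1}(a)$, so $\lambda_i(b)\ge\lambda_{i-1}(a)$.
- **(b)** For all $a_0,\dots,a_L\in A$, telescoping gives $\sum_i\kappa'(a_{i-1},a_i)\le\lambda_L(a_L)\le R-1$.
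- **(c)** All but at most $N(L^2+1)$ pairs in $A\times A$ satisfy $a\ne b$ and $\kappa'(a,b)\ge\kappa(a,b)$. Indeed, for each $b$ and $i$, at most $L$ vertices $a\ne b$ have $\lambda_{i-1}(a)+\kappa(a,b)>\lambda_i(b)$.

**Step 3: the scheme.** Let $\mu$ be uniform on $A$, and let $\theta=(\kappa'+1)/(R+L)$. By (a) and (b), this is an $L$-rule. The distribution of $X$ therefore defines an $L$-scheme. Its thresholds have the form $j/(R+L)$ with $j\ge1$ an integer. By (c) and (10),

$$
\Pr\Bigl[\theta\le\frac j{R+L}\Bigr]=\Pr[\kappa'<j]\le\frac{N^2\gamma j/R+N(L^2+1)}{(N-L(L+2))^2}.
$$

Consequently

$$
\rho_L\le(R+L)\,\frac{N^2\gamma/R+N(L^2+1)}{(N-L(L+2))^2}.
$$

Letting $N\to\infty$ and then $R\to\infty$ gives $\rho_L\le\gamma$.

**The case $L=2$.** Hitting a $2$-system is a vertex cover problem, so some optimal $\mathbf y$ has all values in $\{0,\frac12,1\}$ [17]. Give the vertices of $H$ independent fair bits. Select all edges with $y_e=1$, and all edges with $y_e=\frac12$ except those that go from bit $0$ to bit $1$.

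Two consecutive edges cannot both go from $0$ to $1$, so this is a hitting set. Its expected size is at most $\frac32\tau^*$. With Proposition 1(1), this gives $\rho_2=3/2$. $\square$

### B.5 Gap to Hardness (Lemma 3)

For a function $g$ on a product probability space, the influence $\mathrm{Inf}_d(g)$ is the expected variance of $g$ in coordinate $d$, given the other coordinates. It is convex in $g$. We use the following consequence of Theorem 1.14 and Lemma 2.9 of Mossel [18].

**Fact.** *Let $\Omega$ be finite. Let $\nu$ be a distribution on $\Omega^L$ whose support is connected under changes of one coordinate. For every $\delta>0$ there is $\beta>0$ such that the following holds for all $D$. Draw $\xi_1,\dots,\xi_L\in\Omega^D$ so that the tuples $(\xi_1(d),\dots,\xi_L(d))$, $d\in[D]$, are independent with law $\nu$. Suppose each $g_i:\Omega^D\to[0,1]$ has mean at least $\delta$ and all influences at most $\beta$, under the law of $\xi_i$. Then $\mathbb E\prod_ig_i(\xi_i)>0$.*

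*Proof of Lemma 3.* Write $\mathcal H_0=(H_0,\mathcal F_0)$. Take an optimal fractional solution $y_e=j_e/Q$, with integers $0\le j_e\le Q$ and $Q\ge1/\delta$. Put

$$
\Omega=\mathbb Z_Q\cup\{*\},\qquad \Omega_e=\{0,\dots,j_e-1\}\cup\{*\},\qquad Z=|W|\,|\Omega|^D .
$$

**Construction.** Replace each edge $e$ of $H_0$ by $Z$ parallel edges $(e,w,\xi)$, with $w\in W$ and $\xi\in\Omega^D$. Consider any trail $(e_1,\dots,e_L)\in\mathcal F_0$, any $u\in U$, and any constraints $(u,w_i,\pi_i)$ for $1\le i\le L$, with repetition allowed. Put the trail $((e_i,w_i,\xi_i))_{i\le L}$ in $\mathcal F$ whenever

$$
\text{for every }d\in[D]\text{ there is an }i\text{ with }\xi_i(\pi_i(d))\in\Omega_{e_i}.
\tag{11}
$$

This is an $L$-system of polynomial size.

**Yes case.** Select $(e,w,\xi)$ if $w\notin W'$ or $\xi(\chi(w))\in\Omega_e$. If all the $w_i$ of a trail lie in $W'$, then (11) with $d=\chi(u)$ shows that the trail is hit. The other trails are hit by definition. For $\zeta\le\delta$, the number of selected edges is at most

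$$
Z\sum_e\Bigl(\frac{j_e+1}{Q+1}+\zeta\Bigr)\le Z\bigl(\tau^*(\mathcal H_0)+2M_0\delta\bigr).
$$

**Test distributions.** Define $\eta\in(0,1)$ by $(1-\eta)^2=Q/(Q+1)$. *Erasure* replaces each symbol independently by $*$ with probability $\eta$.

For $p=(e_1,\dots,e_L)\in\mathcal F_0$, define $\nu_p$ as follows. Draw $s\in\mathbb Z_Q$ uniformly, form the tuple with $i$-th entry $s-\sum_{k<i}j_{e_k}\bmod Q$, and apply erasure. Since $\sum_ij_{e_i}\ge Q$, there is always an $i$ whose entry lies in $\Omega_{e_i}$. Further erasure preserves this property.

The support of $\nu_p$ is connected through $(*,\dots,*)$. All marginals of all $\nu_p$ equal one distribution $\mu_0$, and a second erasure turns $\mu_0$ into the uniform distribution $\mu_1$ on $\Omega$. Let $\beta>0$ be valid in the Fact for $\delta$ and all $\nu_p$.

For $g:\Omega^D\to[0,1]$, let $\bar g(\xi)$ be the expectation of $g$ on an erasure of $\xi$. We regard $g$ as a function on $\mu_1^D$ and $\bar g$ as a function on $\mu_0^D$, so they have the same mean. We claim that

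$$
\sum_d\mathrm{Inf}_d(\bar g)\le1/\eta .
\tag{12}
$$

In one coordinate the operator sends $g$ to $(1-\eta)g+\eta g(*)$. It preserves constants and means. If $g$ has $\mu_1$-mean zero, then $\mu_1\ge(1-\eta)\mu_0$ gives

$$
\mathbb E_{\mu_0}\bar g^2=(1-\eta)^2\,\mathrm{Var}_{\mu_0}(g)\le(1-\eta)\,\mathbb E_{\mu_1}g^2 .
$$

Now expand $g$ in tensor products of singular vectors of this operator. A term that is nonconstant in $k$ coordinates has its squared norm multiplied by at most $(1-\eta)^k$, and it contributes to $k$ influences. Since $k(1-\eta)^k\le1/\eta$ and $\mathbb Eg^2\le1$, we obtain (12).

**No case.** Suppose $X$ is a hitting set with $|X|<(1-2\delta)Z\tau(\mathcal H_0)$. Define

$$
g_{e,w}(\xi)=\mathbf 1[(e,w,\xi)\notin X],\qquad g_{e,u}(\xi)=\mathbb E_{(u,w,\pi)}\,g_{e,w}(\xi\circ\pi^{-1}),
$$

where the average is over the constraints at $u$. Let $X_u=\{e:\mathbb Eg_{e,u}<\delta\}$.

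Choose $u$ as the endpoint of a uniformly random constraint. Since $W$ is regular,

$$
(1-\delta)\,\mathbb E_u|X_u|\le\mathbb E_u\sum_e(1-\mathbb Eg_{e,u})=\frac{|X|}Z<(1-\delta)^2\,\tau(\mathcal H_0).
$$

By Markov's inequality, $|X_u|<\tau(\mathcal H_0)$ with probability at least $\delta$. For such a $u$, the set $X_u$ misses some $p=(e_1,\dots,e_L)\in\mathcal F_0$.

Draw $\xi_1,\dots,\xi_L$ coordinatewise from $\nu_p$, and erase them again to obtain $\xi'_1,\dots,\xi'_L$. For any constraints $(u,w_i,\pi_i)$, the strings $\xi_i'\circ\pi_i^{-1}$ satisfy (11), so $X$ hits the corresponding trail. Averaging over independent constraints and erasures gives

$$
\mathbb E\prod_i\bar g_{e_i,u}(\xi_i)=0 .
$$

Every factor has mean at least $\delta$. By the Fact, $\mathrm{Inf}_d(\bar g_{e,u})>\beta$ for some $e$ and $d$. Assign this $d$ to $u$.

Erasure commutes with permutations of the coordinates, and influences are convex and at most one. So at least a $\beta/2$ fraction of the constraints $(u,w,\pi)$ at $u$ satisfy $\mathrm{Inf}_{\pi(d)}(\bar g_{e,w})\ge\beta/2$.

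For each $w$, list the coordinates that have influence at least $\beta/2$ on some $\bar g_{e,w}$. By (12), the list has at most $2M_0/(\eta\beta)$ entries. Assign to $w$ a random entry of its list if the list is nonempty, and assign all remaining vertices arbitrarily. The expected fraction of satisfied constraints is at least $\delta\eta\beta^2/(4M_0)$.

This bound does not depend on $D$. Choosing $\zeta\le\delta$ below it contradicts the No case. $\square$

### B.6 Sparse Lift (Lemma 4)

*Proof.* Let $H$ have $N$ vertices and $M$ edges, and write $\tau=\tau(\mathcal H)\ge1$. A *step* is an edge together with a permitted direction of traversal. We view walks as sequences of steps. There are at most $K=(2M+1)^L$ sequences of at most $L$ steps of $H$. Set

$$
\Delta=\lceil4NK/\delta^2\rceil,\qquad S=\lceil40L^2(NM\Delta)^{2L}/\delta\rceil,\qquad Z'=\Delta S .
$$

**Construction.** The node set is $V(H)\times[S]$. For each edge $e=(u,v)$ of $H$, draw $\Delta S$ independent uniform pairs $(i,i')\in[S]^2$. Each draw creates an edge from $(u,i)$ to $(v,i')$, which lies *over* $e$. Call the resulting multigraph $G_0$. Obtain $G$ by deleting every edge that lies on a cycle of length between $2$ and $2L$, ignoring directions.

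Call a walk of $G$ *listed* if it lies over a trail of $\mathcal F$. A listed walk has $L$ distinct edges and $G$ has girth greater than $2L$, so the walk is a simple path. For the same reason it is the only path with at most $L$ edges between its ends. Let $\mathcal K$ consist of the pairs of ends of listed paths. Give all edges the function $f$ and any limit $b_e\ge1$, and let $T=L+1$. Since $L$ and $\delta$ are fixed, the construction takes polynomial time.

Because $f(0)=1$ and $f(1)\ge2$, a budget vector is feasible exactly when its support meets every listed path. Thus $\mathsf{OPT}$ is the least number of edges that meet all listed paths. Taking all edges over a minimum hitting set of $\mathcal H$ gives $\mathsf{OPT}\le\Delta S\tau$. It remains to prove the lower bound.

**Few edges are deleted.** A cycle of length $k$ is specified by $k$ distinct nodes and $k$ distinct draws. A draw joins two given nodes with probability at most $S^{-2}$. The expected number of such cycles is therefore at most

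$$
(NS)^k(M\Delta S)^kS^{-2k}=(NM\Delta)^k .
$$

The expected number of deleted edges is at most $4L^2(NM\Delta)^{2L}\le\delta S/10$. With probability at least $9/10$, at most $\delta S$ edges are deleted.

**Every labeling has many inconsistent edges.** An *admissible labeling* $\Lambda$ gives each node a set of sequences of at most $L$ steps of $H$. Each set must contain the empty sequence and no member of $\mathcal F$. There are at most $2^{NSK}$ admissible labelings.

Call a possible edge over $e$ *consistent* with $\Lambda$ if the following holds in each permitted direction. If the edge is traversed from node $v$ to node $v'$, and $\vec e$ is the corresponding step of $H$, then

$$
\sigma\in\Lambda(v),\ |\sigma|<L\quad\Longrightarrow\quad\sigma\vec e\in\Lambda(v').
$$

Fix $\Lambda$, and let $q_e$ be the probability that a uniform draw over $e$ is inconsistent. We claim that $\sum_eq_e\ge\tau$.

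Choose one representative $(u,i_u)$ for each $u\in V(H)$, independently and uniformly. Select $e$ if the possible edge over $e$ between the representatives is inconsistent. Since $H$ has no loops, this happens with probability $q_e$. Suppose a trail of $\mathcal F$ had no selected edge. By induction, each of its prefixes would belong to the label of the representative at which the prefix ends. For the whole trail, this contradicts admissibility. So the selected edges always form a hitting set, and taking expectations proves the claim.

The number of inconsistent edges of $G_0$ is a sum of independent indicators with mean $\Delta S\sum_eq_e\ge\Delta S\tau$. By the Chernoff bound, it is below $(1-\delta)\Delta S\tau$ with probability at most $e^{-\delta^2\Delta S/2}\le e^{-2NSK}$. By a union bound, with probability at least $1-e^{-NSK}\ge9/10$, every admissible labeling has at least $(1-\delta)\Delta S\tau$ inconsistent edges in $G_0$.

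**Every solution gives a labeling.** Suppose both events hold, and let $X$ be a set of edges meeting all listed paths. Let $\Lambda(v)$ consist of the projections to $H$ of all walks of $G-X$ that end at $v$ and have at most $L$ steps. This labeling is admissible, and every edge of $G-X$ is consistent with it. So every inconsistent edge of $G_0$ was deleted or belongs to $X$. Hence

$$
|X|\ge(1-\delta)\Delta S\tau-\delta S\ge(1-2\delta)\Delta S\tau .\qquad\square
$$

### B.7 Matching Hardness (Theorem 2)

*Proof.* Let $L=h-1$. Put $\rho=\rho_L$ in the directed case and $\rho=L$ in the undirected case. We first choose a system $\mathcal H_0$, with $M_0$ edges, such that $\tau(\mathcal H_0)/\tau^*(\mathcal H_0)>\rho-\epsilon$.

In the directed case, Lemma 2 provides it. In the undirected case, take $M_0$ parallel edges between two vertices, and let $\mathcal F_0$ contain all trails with $L$ edges. Then $\tau=M_0-L+1$ and $\tau^*\le M_0/L$, so a large $M_0$ suffices.

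Choose a rational $\delta>0$ so small that

$$
(1-2\delta)^2\,\tau(\mathcal H_0)>(\rho-\epsilon)\bigl(\tau^*(\mathcal H_0)+2M_0\delta\bigr).
\tag{13}
$$

Take $\zeta$ from Lemma 3, and then take $D$ such that $\mathrm{UG}(\zeta,D)$ is NP-hard. Apply Lemma 3 and then Lemma 4. The resulting QoSD instance has $w_{\min}=1$ and $T=h$. With probability at least $4/5$,

$$
\begin{aligned}
\text{Yes: }\quad&\mathsf{OPT}\le ZZ'\bigl(\tau^*(\mathcal H_0)+2M_0\delta\bigr),\\
\text{No: }\quad&\mathsf{OPT}\ge ZZ'(1-2\delta)^2\,\tau(\mathcal H_0).
\end{aligned}
$$

By (13), a $(\rho-\epsilon)$-approximation algorithm distinguishes the two cases. If the algorithm is randomized, we repeat it and keep the cheapest feasible output. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

**Remark 2.** For undirected graphs and $h\ge5$, the UGC is not needed. Every $L$-uniform hypergraph gives an undirected $L$-system on two vertices: its vertices become parallel edges, and its hyperedges become trails. Karthik and Minzer [19] prove that unweighted vertex cover in $L$-uniform hypergraphs is NP-hard to approximate within $L-\epsilon$ for every $L\ge4$. Lemma 4 transfers this bound to QoSD.
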